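\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\Met}{\mathbf{Met}}
\newcommand{\Meti}{\mathbf{Met}^{\mathrm{inj}}}
\newcommand{\f}{\mathbf{F}}
\newcommand{\ml}{\mathbf{ML}}
\newcommand{\slc}{\mathbf{SL}}
\newcommand{\nl}{\mathbf{NL}}
\newcommand{\cB}{\mathcal{B}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title[Overlapping Clustering without Chaining]{Consistent Overlapping Clustering\\without Chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Overlapping clusters were introduced to avoid the chaining of single-linkage. The standard consistent methods nevertheless either chain along filaments of some fixed width or produce superpolynomially many clusters. We show that both defects can be avoided at once. We construct a clustering functor, from finite metric spaces and non-expansive injections to flag covers, which has $O(n^3\log n)$ clusters on $n$ points and whose clusters never cross a neck of width $k$ and length more than $\ell(k)$. The bound $\ell(k)$ is independent of the data, and one functor serves for all $k$. Its hierarchical version is stable and has distortion $o(n)$, which no method with bounded overlaps can achieve.
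\end{abstract}

\maketitle

\section{Introduction}
Single-linkage is the best behaved of the classical clustering methods, but it has a well-known flaw. A thin filament of data, however long, is enough to merge the two groups at its ends. This is the chaining effect. Jardine and Sibson \cite{js} proposed to remedy it by letting clusters overlap, while keeping the consistency properties that make single-linkage attractive.

The modern study of consistency goes back to Kleinberg \cite{kleinberg} and to Carlsson and M\'emoli \cite{cm10,cm13}, who expressed it as functoriality. Culbertson, Guralnik, Hansen and Stiller \cite{cghs} carried this approach over to overlapping clusters, with the aim of escaping chaining. They showed that nontrivial functors for non-expansive maps lie between maximal-linkage and single-linkage, and they studied several further methods that are functorial for injections. This line was continued in \cite{cgs,shiebler}, and for graphs in \cite{agdur}. Other overlapping methods include clique percolation \cite{palla} and the dithering method of \cite{gsr}.

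The methods of \cite{cghs} fall into two groups. Maximal-linkage and $k$-linkage do not chain, but they can produce superpolynomially many clusters. The methods that restrict overlaps or impose connectivity produce polynomially many clusters, but they only postpone chaining: each merges arbitrarily long filaments once these reach a certain fixed width. This leaves a basic question. Can a consistent method with an output of polynomial size avoid chaining at every width?

We prove that it can (Theorem~\ref{thm:main}). To our knowledge no such method was known. Three features of the theorem are unavoidable: the morphisms must be restricted, the overlaps must be unbounded, and the length of neck that a cluster may cross must grow with its width (Propositions~\ref{prop:met} and~\ref{prop:overlap}). The result is one of existence. Its constants are enormous, and the running time we obtain, $n^{O(\log^*n)}$, is slightly more than polynomial.

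The construction draws on three earlier ideas. The first is that long cycles should be opened up so that a graph looks locally like a tree. This underlies the local separators and local coverings of \cite{carmesin,djkk,jkk}, where cycles are measured by their number of edges. We need a different notion, and obtain it by closing the cut space under a sunflower rule, in the spirit of Razborov's closure operation \cite{razborov}. Finally, we count clusters by adapting the Helly property of the metric that counts nested separating walls \cite{bv,cubings,pz}. The only outside results used in the proofs are Ramsey's theorem, the sunflower lemma, and, for the running time, linear programming and clique enumeration.

\section{Definitions}
We follow \cite{cghs}. The category $\Met$ consists of finite metric spaces and non-expansive maps, and $\Meti$ is the subcategory of injective maps. Given a reflexive symmetric relation on a finite set, a subset is {\em linked} if its points are pairwise related. The maximal linked sets form a {\em flag cover}, and its members are the {\em clusters}.

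A {\em clustering functor} on $\Met$ or $\Meti$ assigns a flag cover to each space so that every morphism sends each cluster into a cluster. Equivalently, morphisms send linked pairs to linked pairs. The {\em threshold graph} $G_\delta(X)$ joins distinct points at distance at most $\delta$. Its maximal cliques are the clusters of maximal-linkage $\ml_\delta$, and its components are the clusters of single-linkage $\slc_\delta$.

For a vertex set $S$ in a graph, the {\em cut} $\partial S$ is the set of edges with exactly one end in $S$.

\begin{definition}\label{def:neck}
A {\em neck} of {\em width} $k$ and {\em length} $t$ between vertices $x$ and $y$ is a list of sets $S_1,\dots,S_t$, each containing $x$ but not $y$, whose cuts are pairwise disjoint and have at most $k$ edges each. A clustering functor is {\em non-chaining} at scale $\delta$ if there is a function $\ell\colon\mathbb N\to\mathbb N$ such that, for all $X$ and $k$, every neck of width $k$ in $G_\delta(X)$ between two linked points has length at most $\ell(k)$.\qed
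\end{definition}

For example, suppose a filament consists of $t+1$ layers of at most $w$ points, with edges only within a layer or between consecutive layers. If it is the only connection between two groups attached at its ends, it gives a neck of width $w^2$ and length $t$. The definition also allows arbitrarily large groups of points between successive cuts. Maximal-linkage is non-chaining, with $\ell\equiv1$.

We treat edge sets of a graph $G=(V,E)$ as vectors in $\mathbb F_2^E$, so that $A+B$ is the symmetric difference. We say $A$ is {\em odd on} $B$ if $|A\cap B|$ is odd, and {\em even on} $B$ otherwise. A {\em cycle} is an edge set in which every vertex has even degree. A {\em route} from $x$ to $y$ is the sum of a cycle and a path from $x$ to $y$. Thus $\partial S$ is odd on such a route exactly when $S$ separates $x$ from $y$. The cuts and the cycles form orthogonal complements. A {\em bond} is a minimal nonempty cut. In a connected graph, the bonds are the nonempty cuts with both sides connected. Two bonds {\em cross} if each side of one meets each side of the other.

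\section{Flat Clustering}

\subsection{Functors on $\Met$}
We first see why all non-expansive maps cannot be allowed, and why $\ell$ cannot be constant.

\begin{proposition}\label{prop:met}
Let $\f$ be a clustering functor on $\Meti$ that is refined by $\ml_\delta$ and is non-chaining at scale $\delta>0$. If $\f$ is functorial on $\Met$, or if $\ell$ is bounded, then $\f$ has $2^{\Omega(\sqrt n)}$ clusters on some $n$-point spaces, for infinitely many $n$.
\begin{proof}
View connected graphs as metric spaces with edges of length $\delta$. Suppose $a,b$ are linked in a graph $G_0$ and are $\rho$ steps apart. The balls around $a$ form a neck of length $\rho$. If $\f$ is functorial on $\Met$, then mapping $G_0$ to a path by the distance from $a$ gives a linked pair with a neck of width $1$ and length $\rho$. Under either hypothesis $\rho$ is therefore bounded. Choose $G_0,a,b$ with $\rho\geq1$ as large as possible.

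Take points $x_1,y_1,\dots,x_t,y_t$. To each pair of them other than the pairs $\{x_i,y_i\}$, attach a copy of $G_0$ along $a,b$. These pairs are linked by functoriality, whereas $x_i,y_i$ are $2\rho$ steps apart and are not linked. The $2^t$ ways of choosing one point from each $\{x_i,y_i\}$ lie in distinct clusters, and the graph has $O(t^2)$ vertices.
\end{proof}
\end{proposition}

\subsection{Functors on $\Meti$}
The classical way to keep the number of clusters small is to bound their overlaps. This always brings chaining back.

\begin{proposition}\label{prop:overlap}
Suppose a cover is refined by $\ml_\delta(X)$, and distinct clusters share fewer than $q$ points. If $X$ consists of points spaced $\delta/q$ apart on a line, then $X$ is a single cluster.
\begin{proof}
Any $q+1$ consecutive points lie in a cluster. Successive sets of this kind share $q$ points, so all these clusters coincide.
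\end{proof}
\end{proposition}

The ends of this space are separated by a neck of width $q^2$ and length $\lfloor(n-1)/q\rfloor$. For $q\geq k$ and large $n$, the space is a single cluster for each of the methods $\mathbf B_k$, $\mathbf B_k^c$, $\mathbf{VL}^k$ and $\mathbf{EL}^k$ of \cite{cghs}, and for $k$-clique percolation. Our main result is a method, which we call {\em neck-linkage}, that has no such critical width.

\begin{theorem}\label{thm:main}
For every $\delta\geq0$ there is a clustering functor $\nl_\delta$ on $\Meti$ with the following properties.
\begin{enumerate}
\item It is refined by $\ml_\delta$ and refines $\slc_\delta$.
\item It is non-chaining at scale $\delta$.
\item It has $O(n^3\log n)$ clusters on every space with $n$ points.
\item Its clusters can be computed from $G_\delta(X)$ in time $n^{O(\log^*n)}$.
\end{enumerate}
The function $\ell$ and the implied constants do not depend on $\delta$.
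\end{theorem}

The natural attempt is to link two points when few small cuts separate them. The difficulty is that a small cut may cross arbitrarily many others, as happens on a long cycle. In Section~\ref{sec:local} we replace cuts by local cuts, which have bounded crossing near any given point. In Section~\ref{sec:count} we deduce a bound on the number of clusters that does not depend on how many separating cuts we tolerate. In Section~\ref{sec:functor} we use this independence to take the widths $k=1,2,\dots$ into account one after another.

\subsection{Local Cuts}\label{sec:local}
Fix a graph $G=(V,E)$ with $n$ vertices, an integer $k\geq1$, and positive integers $m_1,\dots,m_k$. Put $m_0=1$. A {\em weighting} of a family of edge sets assigns a number $\lambda_P\geq0$ to each member $P$. The {\em load} of an edge $e$ is $\lambda(e)=\sum_{P\ni e}\lambda_P$.

\begin{definition}
Let $M$ be a subspace of $\mathbb F_2^E$, and let $1\leq j\leq k$. A coset of $M$ is {\em $j$-crowded} if its members of size at most $j$ have a weighting with total weight at least $m_j$ and all loads at most $1$. We call $M$ {\em closed} if no coset other than $M$ is $j$-crowded for any $j$.

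Let $L_0$ be the space of cuts. As long as $L_{a-1}$ is not closed, choose a crowded coset $\kappa_a\neq L_{a-1}$ of it and put $L_a=L_{a-1}\cup\kappa_a$. The final subspace is denoted $L=L(G)$, and its members are the {\em local cuts}. A {\em circuit} is a minimal nonempty local cut. It is {\em small} if it has at most $k$ edges.\qed
\end{definition}

By induction, a closed subspace containing $L_0$ contains every $L_a$. So $L$ is the least closed subspace containing the cuts, and is independent of the choices made. For example, on a polygon with at least $m_1$ edges, each single edge is a local cut. Every local cut is a disjoint union of circuits.

\begin{lemma}\label{lem:basic}
Put $\Delta_0=k!\,m_{k-1}^k$.
\begin{enumerate}
\item[(a)] Let $0\leq j\leq k$. If $m_j$ pairwise disjoint edge sets of size at most $j$ are congruent modulo $L$, then they belong to $L$.
\item[(b)] Let $Z$ be a space of cycles that is not orthogonal to $L$. For some $j\leq k$, there are at least $m_j/j$ pairwise disjoint local cuts of size at most $j$ that induce the same nonzero linear form on $Z$.
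\item[(c)] If $G_1$ is a subgraph of $G$ and $\omega\in L(G)$, then $\omega\cap E(G_1)\in L(G_1)$.
\item[(d)] Each edge lies in at most $\Delta_0$ small circuits.
\end{enumerate}
\begin{proof}
(a) This is trivial for $j=0$. Otherwise the common coset is $j$-crowded.

(b) Take the first $a$ for which $L_a$ is not orthogonal to $Z$. All members of $\kappa_a$ induce the same nonzero form on $Z$. Say $\kappa_a$ is $j$-crowded, and take a maximal pairwise disjoint family among its members of size at most $j$. The union of this family meets every such member, so it has at least $m_j$ edges.

(c) The sets $A\subseteq E$ with $A\cap E(G_1)\in L(G_1)$ form a subspace containing the cuts of $G$. It is closed, because intersecting with $E(G_1)$ increases neither sizes nor loads. Hence it contains $L(G)$.

(d) The sunflower lemma \cite{er} says that among more than $k!\,m^k$ sets of size at most $k$, there are $m+1$ whose pairwise intersections all equal one set $K$. Apply it with $m=m_{k-1}$ to the small circuits through an edge $e$. Then $e\in K$, so the sets $\omega\setminus K$ have size at most $k-1$. They are disjoint and congruent to $K$ modulo $L$. By (a), $K\in L$. All the circuits in the sunflower then equal $K$, which is absurd.
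\end{proof}
\end{lemma}

Now fix positive integers $h_1,\dots,h_k$ as well. A route is {\em short} if, for each $j\leq k$, it is odd on at most $h_j$ members of any pairwise disjoint family of local cuts of size at most $j$.

Put $s_j=(2h_j+2k+2)(2k+3)$. By Ramsey's theorem there is a number $\mu_j$ such that every coloring of the $s_j$-element subsets of a $\mu_j$-element set with $1+s_j2^{js_j}$ colors has a homogeneous set of size $s_j+m_{j-1}$. From now on we assume
\begin{equation}\label{eq:growth}
m_j\geq j\,4^k\mu_j\qquad(1\leq j\leq k).
\end{equation}
The right side depends only on $j$, $k$, $h_j$ and $m_{j-1}$. Since $m_j/j>3h_j$, Lemma~\ref{lem:basic}(b) shows that
\begin{equation}\label{eq:girth}
\text{a cycle that is a sum of three short routes is orthogonal to }L.
\end{equation}

For the rest of this subsection and the next, fix $x\in Y\subseteq V$ and a short route $z_y$ from $x$ to each $y\in Y$, with $z_x=\varnothing$. Let $\cB$ be the set of small circuits that are odd on some $z_y$. The next theorem is the main step. It says that the local cuts seen from $x$ are ordinary cuts of another graph.

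\begin{theorem}\label{thm:chart}
There are a connected loopless multigraph $H$, with at most $n$ vertices and with $E(H)\subseteq E$, and a map $Y\to V(H)$, such that:
\begin{enumerate}
\item[(a)] Every cut $\partial_HS$ of $H$ belongs to $L$. It is odd on $z_y$ exactly when $S$ separates the images of $x$ and $y$.
\item[(b)] Every member of $\cB$ is a cut of $H$.
\end{enumerate}
\begin{proof}
Consider a spanning subgraph $G'$ of $G$ in which some edges are declared {\em frozen}. Write $\partial'$ for cuts in $G'$. An edge set is {\em free} if it consists of unfrozen edges of $G'$. It is {\em idle} if it is even on every cycle of $G'$ and on every $z_y$. We require two conditions:
\begin{enumerate}
\item[(I)] Every free cut $\partial'S$ belongs to $L$, and it is odd on $z_y$ exactly when $S$ separates $x$ from $y$.
\item[(II)] Every small circuit is free or idle.
\end{enumerate}
Both hold for $G'=G$ with no edge frozen. Choose $G'$ and its frozen edges to satisfy them with $|E(G')|$ as small as possible. Applying (I) to the component of $x$ shows that this component contains $Y$.

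We claim that every cycle of $G'$ is orthogonal to $L$. Granting this, form $H$ from the component of $x$ by contracting the frozen edges and deleting loops. Then (a) follows from (I). A member $\omega$ of $\cB$ is free by (II), and equals some $\partial'S$ by the claim. The part of $\omega$ in the component of $x$ is a nonempty free cut, so it is a local cut, and hence is all of $\omega$. This gives (b).

Suppose the claim fails. We will find a ring of connected layers in $G'$ and open it far from $Y$. Choose $R\subseteq V$ of least size such that $|\partial'R|\leq2k$ and some cycle of the induced subgraph $G'[R]$ is not orthogonal to $L$. Such sets exist, since $V$ is one.

\smallskip
{\em Step 1: many parallel local cuts.} Apply Lemma~\ref{lem:basic}(b) to the cycles of $G'[R]$. We obtain at least $m_j/j$ disjoint local cuts $P_i$ of size at most $j$, inducing the same form on these cycles. Fix a cycle $C$ of $G'[R]$ on which they are odd. By writing each $P_i$ as a disjoint union of circuits and removing the idle ones, we may assume that each $P_i$ is free.

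Put $A_i=P_i\cap E(G'[R])$. Each $A_i+A_1$ is a cut of $G'[R]$, so it differs from a cut of $G'$ by a subset of $\partial'R$. There are at most $4^k$ such subsets. By \eqref{eq:growth}, we may keep $\mu_j$ of the $A_i$ that are congruent modulo the cuts of $G'$. By (I) they are also congruent modulo $L$. They belong to $L$: either one of them equals its $P_i$, or all have size at most $j-1$ and Lemma~\ref{lem:basic}(a) applies.

Define a {\em $j$-family} to be a list of $\mu_j$ pairwise disjoint free local cuts, contained in $E(G'[R])$, of size at most $j$, odd on $C$, and congruent modulo the cuts of $G'$. We have shown that one exists. Fix a $j$-family with $j\geq1$ least, and put $s=s_j$.

\smallskip
{\em Step 2: a ring.} Say that an edge set {\em splits} $A$ if it meets $A$ in a nonempty proper subset. Number the edges within each member of the family. Color a choice of $s$ members {\em good} if no cut of $G'$ contained in their union splits one of them. Otherwise select such a cut. As the color, record the position of a member that it splits and, for each of the $s$ positions, which numbered edges it uses. There is a homogeneous set of $s+m_{j-1}$ members.

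Suppose its color is not good, so that $j\geq2$, and let $p$ be the recorded position. Fix the first $p-1$ and the last $s-p$ members of the homogeneous set, and let the $p$-th member $A$ range over the rest. This gives at least $m_{j-1}$ nonempty proper subsets $B_A\subset A$, all congruent modulo the cuts of $G'$. Their complements $A\setminus B_A$ are congruent too. One of these two lists consists of sets odd on $C$. By (I) and Lemma~\ref{lem:basic}(a), its members are local cuts. It therefore contains a $(j-1)$-family, a contradiction.

So there is a good choice $A_1,\dots,A_s$. Since cuts are even on $C$, the cuts of $G'$ contained in $\bigcup A_i$ are exactly the unions of an even number of the $A_i$. Contract all other edges of $G'$. The cycles of the resulting multigraph are then the sets that meet all the $A_i$ with the same parity. Hence the edges of each $A_i$ are parallel, and one edge from each $A_i$ forms a polygon. After renumbering, we thus have components $V_1,\dots,V_s$ of $G'-\bigcup A_i$, which we call {\em layers}, such that $A_i$ joins $V_i$ to $V_{i+1}$, with indices modulo $s$. In particular $\partial'V_i=A_{i-1}+A_i$.

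\smallskip
{\em Step 3: a stretch far from $Y$.} By (I), the sets $A_{i-1}$ and $A_i$ have different parities on $z_y$ exactly when $V_i$ separates $x$ from $y$. If no layer does so, all the $A_i$ have the same parity on $z_y$, and it is even because $z_y$ is short and $s>h_j$. Otherwise $x$ and $y$ lie in different layers, and the $A_i$ odd on $z_y$ form one of the two arcs between these layers. This arc has at most $h_j$ members.

If $x$ lies in a layer, mark all layers within $h_j$ steps of it. Also mark every layer containing an edge of $\partial'R$. At most $2h_j+2k+1$ layers are marked, so there are $2k+2$ consecutive unmarked layers
\[
W_{-k-1},\dots,W_{-1},W_1,\dots,W_{k+1}.
\]
Their union $W$ misses $Y$, and each $A_i$ bordering one of them is even on every $z_y$. Every layer meets $R$, and an unmarked layer, being connected, lies in $R$. So $W$ is a proper subset of $R$ with $|\partial'W|\leq2k$. By the choice of $R$, all cycles of $G'[W]$ are orthogonal to $L$.

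\smallskip
{\em Step 4: opening the ring.} Let $Q$ be the $A_i$ joining $W_{-1}$ to $W_1$. Delete $Q$ from $G'$, and freeze all edges inside $W_{-1}$ and inside $W_1$. We check that (I) and (II) persist, which contradicts the choice of $G'$.

If the new cut of a set $S$ is free, then $S$ contains or misses each of $W_{-1}$ and $W_1$. So $\partial'S$ is either this cut or its sum with $Q$, and $\partial'S$ was free before. As $Q$ lies in $L$ and is even on every $z_y$, condition (I) persists.

Idle circuits remain idle. Let $\omega$ be a small circuit that was free and no longer is. It has an edge in $Q$ or inside $W_{\pm1}$, and at most $k-1$ other edges. So there are $a,b\in\{2,\dots,k+1\}$ such that $\omega$ has no edge inside $W_{-a}$ or inside $W_b$. Put
\[
W'=W_{-a}\cup\dots\cup W_b,\qquad \omega'=\omega\cap E(G'[W'])\neq\varnothing.
\]
Since $\omega$ is even on the cycles of $G'[W']$, the set $\omega'$ is the cut in $G'[W']$ of some $S\subseteq W'$. This $S$ contains or misses each of $W_{-a}$ and $W_b$. Replacing it by $W'\setminus S$ if necessary, we may assume that it misses $W_{-a}$. Then $\partial'S$ is $\omega'$ or $\omega'+A$, where $A$ is the $A_i$ leaving $W'$ at $W_b$.

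In either case $\partial'S$ was free, so $\omega'\in L$ and therefore $\omega'=\omega$. Both $\partial'S$ and $A$ are even on every $z_y$. Both are even on the cycles of $G'-Q$, because $\partial'S$ and $A+Q$ are cuts of $G'$. Hence $\omega$ is now idle, and (II) persists.
\end{proof}
\end{theorem}

We identify points of $Y$ with their images in $H$. Say that two bonds of $H$ {\em conflict} if they share an edge or cross.

\begin{lemma}\label{lem:conflict}
The set $\cB$ consists of the bonds of $H$ that have at most $k$ edges and separate two points of $Y$. Each member conflicts with at most
\[
\Delta=k\Delta_0(1+2^km_{k-1})
\]
members, itself included, and $|\cB|\leq\Delta n$.
\begin{proof}
A member of $\cB$ is a cut of $H$ separating two points of $Y$. It is a bond because all cuts of $H$ are local cuts. Conversely, a bond as in the statement is a local cut that is odd on some $z_y$. It contains a member of $\cB$, and so equals it.

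Fix $\omega=\partial_HS$ in $\cB$. At most $k\Delta_0$ members share an edge with it. Suppose $\omega'=\partial_HT$ in $\cB$ is disjoint from $\omega$ and crosses it. Both sides of $\omega$ are connected, so $\omega'$ has an edge inside each of them. The cut $\partial_H(S\cap T)$ consists of the edges of $\omega'$ inside $S$ and the edges of $\omega$ inside $T$. Thus a nonempty proper subset of $\omega'$ is congruent modulo $L$ to a subset of $\omega$.

If there were $2^km_{k-1}$ pairwise disjoint circuits $\omega'$ of this kind, then $m_{k-1}$ of them would give the same subset of $\omega$. Lemma~\ref{lem:basic}(a) would place their proper subsets in $L$, which is impossible. So a maximal disjoint family of them has fewer members than this, and Lemma~\ref{lem:basic}(d) gives the bound $\Delta$.

Finally, we can greedily choose at least $|\cB|/\Delta$ pairwise disjoint members of $\cB$. They are linearly independent in the cut space of $H$, whose dimension is less than $n$.
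\end{proof}
\end{lemma}

It is essential that $\Delta$ depends on $m_{k-1}$ but not on $m_k$ or $h_k$.

\subsection{Counting Clusters}\label{sec:count}
We now measure how strongly the small local cuts obstruct a route.

\begin{definition}
For a vector $\eta=(\eta_1,\dots,\eta_k)$ of nonnegative rationals and $t\geq0$, put
\[
\psi_\eta(t)=\min\Big\{t_0+\sum_{j=1}^k\frac{t_j}{j+1}\ :\ t=\sum_{j=0}^kt_j,\ \ t_0\geq0,\ \ 0\leq t_j\leq\eta_j\ (j\geq1)\Big\}.
\]
The {\em cost} of a route $z$ is
\[
c_\eta(z)=\sup_\lambda\Big(\sum_\omega\lambda_\omega-\sum_{e\in E}\psi_\eta(\lambda(e))\Big),
\]
where $\lambda$ ranges over the weightings of the local cuts that are odd on $z$.\qed
\end{definition}

The function $\psi_\eta$ is convex and piecewise linear, with slopes in $[1/(k+1),1]$. The cost depends only on the linear form that $z$ induces on $L$.

\begin{lemma}\label{lem:cost}
The cost has the following properties.
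\begin{enumerate}
\item[(a)] The supremum may be restricted to weightings of small circuits.
\item[(b)] $0\leq c_\eta(z)\leq|z|\sum_j\eta_j$.
\item[(c)] If $t$ pairwise disjoint local cuts of size at most $j$ are odd on $z$, then $c_\eta(z)\geq t\eta_j/(j+1)$.
\item[(d)] If $z$ is short, then raising $\eta_k$ from $0$ to $\varepsilon$ raises $c_\eta(z)$ by at most $\varepsilon k^2h_k\Delta_0$.
\end{enumerate}
\begin{proof}
(a) Replacing a local cut by a circuit inside it that is odd on $z$ does not increase loads. Discarding a circuit with more than $k$ edges does not lower the value, by the bound on the slopes.

(b) Each weighted set meets $z$, so $\sum\lambda_\omega\leq\sum_{e\in z}\lambda(e)$. Also $\psi_\eta(t)\geq t-\sum\eta_j$.

(c) Give each of the sets weight $\eta_j$, and use $\psi_\eta(\eta_j)\leq\eta_j/(j+1)$.

(d) The function $\psi_\eta$ falls by at most $\varepsilon$, as one sees by moving $t_k$ into $t_0$. A maximal disjoint family of small circuits odd on $z$ covers at most $kh_k$ edges. So at most $kh_k\Delta_0$ small circuits are odd on $z$, and they cover at most $k^2h_k\Delta_0$ edges. Now apply (a).
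\end{proof}
\end{lemma}

\begin{theorem}\label{thm:count}
There is an integer $\Phi$, depending only on $k$, $m_{k-1}$ and $\eta$, such that for every $\theta\geq0$ the relation $c_\eta(z_u+z_v)\leq\theta$ on $Y$ has at most $\Phi n$ maximal linked sets.
\begin{proof}
Write $c(u,v)=c_\eta(z_u+z_v)$. Scaling $\eta$ scales the cost by the same factor, so we may assume that the $\eta_j$ are integers. Put $p=\sum\eta_j$. If $p=0$ then $c=0$, so assume $p\geq1$.

Form $H^*$ by subdividing each edge of $H$ into $p$ {\em segments}, of which $\eta_j$ have {\em price} $1/(j+1)$. For $S\subseteq V(H^*)$, let $g(S)$ be $1$ minus the total price of the cut of $S$. Call $S$ a {\em wall} if $g(S)>0$ and both $S$ and its complement are connected and meet $Y$. The cut of a wall has at most $k$ segments, and at most one on each edge of $H$. It therefore lies over a member of $\cB$. At most $p^k$ complementary pairs of walls lie over each member.

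Write $S\ll T$ if $S\subseteq T$ and the two cuts are disjoint. This says that $T$ contains $S$ and all its neighbors. It is a strict partial order on walls, and complementation reverses it. If walls $S,T$ lie over bonds that do not conflict, then one of $S,S^c$ is $\ll$ one of $T,T^c$.

\smallskip
{\em Step 1: cost is given by chains.} We show that
\begin{equation}\label{eq:chain}
c(u,v)=\max\sum_i g(S_i),
\end{equation}
over all chains $S_1\ll S_2\ll\cdots$ of walls containing $u$ but not $v$.

Given a chain, let each wall contribute weight $1$ to the bond under it. An edge of load $t$ accounts for $t$ distinct segments, whose total price is at least $\psi_\eta(t)$. Hence $c(u,v)\geq\sum g(S_i)$.

Conversely, by Lemma~\ref{lem:cost}(a) it suffices to consider a weighting $\lambda$ of the members of $\cB$ that separate $u$ from $v$. For $w\in V(H)$, let $\pi(w)$ be the total weight of those that separate $u$ from $w$. Then $\pi(u)=0$, and the value of $\lambda$ is at most
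\[
\pi(v)-\sum_{ab\in E(H)}\psi_\eta\big(|\pi(a)-\pi(b)|\big).
\]
Replace $\pi$ by $\lfloor\pi+\tau\rfloor$, with $\tau$ uniform in $[0,1)$. The expected value of this expression is unchanged, since $\psi_\eta$ is linear between consecutive integers. So we may assume that $\pi$ is integer valued.

Consider the sets $T_i=\{\pi\leq i\}$ for $0\leq i<\pi(v)$. An edge $ab$ with $\pi(a)<\pi(b)$ lies in the cuts of $t\leq\pi(b)-\pi(a)$ of them. Assign its $\min(t,p)$ cheapest segments, in order from $a$ to $b$, to the first $\min(t,p)$ of these indices. Charge each of those indices the price of its segment, and charge each further index $1$. The charges for this edge add up to $\psi_\eta(t)$.

Discard every index whose total charge is at least $1$. Each remaining $T_i$ extends to a set $T_i^*\subseteq V(H^*)$ whose cut consists of the segments assigned to $i$. These sets increase under $\ll$, and $\sum g(T_i^*)$ is at least the value of $\lambda$. Finally, let $U_i$ be the component of $u$ in $T_i^*$, and let $S_i$ be the complement of the component of $v$ in $H^*-U_i$. This operation preserves inclusions, only removes segments from the cut, and makes both sides connected. The $S_i$ are thus a chain of walls with $g(S_i)\geq g(T_i^*)$, which proves \eqref{eq:chain}.

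\smallskip
{\em Step 2: removing the weights.} Put $B=(k+1)!$, so that $Bg(S)$ is an integer. A {\em half-space} is a pair $(S,i)$ with $S$ a wall and $1\leq i\leq2Bg(S)$. It {\em contains} the points of $S$. Set $(S,i)<(T,i')$ if $S\ll T$, or if $S=T$ and $i<i'$. The complement $(S,i)^*=(S^c,2Bg(S)+1-i)$ reverses this order. Put $r=\lfloor B\theta\rfloor$. By \eqref{eq:chain}, $c(u,v)\leq\theta$ if and only if every chain of half-spaces containing $u$ but not $v$ has at most $2r$ members.

\smallskip
{\em Step 3: each maximal linked set is a ball.} Let $K\subseteq Y$ be a maximal linked set. Call a half-space {\em heavy} if it is the top of a chain of $r+1$ half-spaces that all contain some one point of $K$. Anything above a heavy half-space is heavy. Moreover,
\begin{equation}\label{eq:heavy}
\text{no heavy half-spaces }a,b\text{ satisfy }a\leq b^*.
\end{equation}
Otherwise the chain below $a$ and the complements of the chain below $b$ would form a chain of at least $2r+1$ half-spaces separating two points of $K$.

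Let $\mathcal H$ be the set of heavy half-spaces that do not contain $x$. For each half-space $a$ not containing $x$, call $a^*$ {\em outer} if $a\in\mathcal H$, and call $a$ {\em outer} otherwise. Each complementary pair has exactly one outer member, and by \eqref{eq:heavy} no outer half-space is heavy.

Let $K'$ be the set of $u\in Y$ for which there is no chain of $r+1$ outer half-spaces containing $u$. Then $K\subseteq K'$. If $u,v\in K'$, a chain containing $u$ but not $v$ has at most $r$ outer members. It also has at most $r$ other members, since their complements are outer and contain $v$. So $K'$ is linked, and $K=K'$. Thus $\mathcal H$ determines $K$.

\smallskip
{\em Step 4: counting the centers.} The set $\mathcal H$ is upward closed among half-spaces not containing $x$, so it is determined by its minimal members. Let $a,b$ be two of these. They are incomparable, $a<b^*$ is excluded by \eqref{eq:heavy}, and $a^*<b$ is excluded because $a^*$ contains $x$ and $b$ does not. Hence the bonds under $a$ and $b$ conflict.

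If $\mathcal H$ is nonempty, its minimal members therefore lie over the at most $\Delta$ bonds that conflict with some one member of $\cB$. At most $2B\Delta p^k$ half-spaces not containing $x$ lie over those bonds. So there are at most $1+\Delta n\,2^{2B\Delta p^k}$ possibilities for $K$, and we take $\Phi=1+\Delta\,2^{2B\Delta p^k}$.
\end{proof}
\end{theorem}

\subsection{The Neck-Linkage Functor}\label{sec:functor}
The functor is defined in stages, with larger graphs belonging to later stages. Stage $k$ uses two costs. One controls necks of width less than $k$. The other controls width $k$, with a threshold so high that it constrains only graphs large enough to absorb the constant $\Phi$.

We choose the parameters recursively, writing a superscript for the stage. Suppose stages $1,\dots,k-1$ have been defined, together with numbers $\eta_1,\dots,\eta_{k-1}$ that are reciprocals of positive integers.
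\begin{enumerate}
\item[(i)] For $j<k$, put $h^k_j=2(j+1)/\eta_j$. Choose $m^k_1,\dots,m^k_{k-1}$ in turn to satisfy \eqref{eq:growth} and $m^k_j\geq m^{k-1}_j$.
\item[(ii)] Put $\alpha_k=(\eta_1,\dots,\eta_{k-1},0)$ and $\beta_k=(0,\dots,0,1)$. Let $\Phi_k$ be the larger of the constants of Theorem~\ref{thm:count} for $\alpha_k$ and $\beta_k$. It is already determined, since it does not depend on $h^k_k$ or $m^k_k$. Put $N_1=1$, and $N_k=2^{N_{k-1}+\Phi_k^2}$ for $k\geq2$.
\item[(iii)] Put $h^k_k=(k+1)N_k^2$, and choose $m^k_k$ to satisfy \eqref{eq:growth}. Then $m^k_k>N_k^2$.
\item[(iv)] Put $\eta_k=1/(2^kk^2h^k_k\Delta_0)$, where $\Delta_0=k!\,(m^k_{k-1})^k$.
\end{enumerate}
Write $L^k$ and $c^k$ for the local cuts and costs with the parameters of stage $k$.

\begin{definition}
A route $z$ is {\em $k$-admissible} if
\[
c^k_{\alpha_k}(z)\leq2-2^{1-k}\qquad\text{and}\qquad c^k_{\beta_k}(z)\leq N_k^2.
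\]
A connected graph with $n$ vertices has {\em stage} $k$ if $N_k\leq n<N_{k+1}$. Two of its vertices are {\em linked} if a $k$-admissible route joins them. The clusters of $\nl_\delta(X)$ are the maximal linked sets of the components of $G_\delta(X)$.\qed
\end{definition}

By Lemma~\ref{lem:cost}(c), a $k$-admissible route is short for the parameters of stage $k$.

\begin{lemma}\label{lem:monotone}
Let $G_1$ be a connected subgraph of a connected graph $G_2$. Vertices linked in $G_1$ are linked in $G_2$.
\begin{proof}
We first show that in a graph $G$ with fewer than $N_{k+1}$ vertices, a $k$-admissible route $z$ is $(k+1)$-admissible. The space $L^k(G)$ is closed for the parameters of stage $k+1$. For $j\leq k$ this follows from $m^{k+1}_j\geq m^k_j$. For $j=k+1$ it holds because a weighting of nonempty sets with loads at most $1$ has total weight at most $|E|<m^{k+1}_{k+1}$. Hence $L^{k+1}(G)\subseteq L^k(G)$. By Lemma~\ref{lem:cost}(d) and (iv),
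\[
c^{k+1}_{\alpha_{k+1}}(z)\leq c^k_{(\eta_1,\dots,\eta_k)}(z)\leq c^k_{\alpha_k}(z)+2^{-k}\leq2-2^{-k}.
\]
By Lemma~\ref{lem:cost}(b), also $c^{k+1}_{\beta_{k+1}}(z)\leq|z|\leq N_{k+1}^2$.

Now let $k_1\leq k_2$ be the stages of $G_1$ and $G_2$, and let $z$ be $k_1$-admissible in $G_1$. By the above it is $k_2$-admissible in $G_1$. By Lemma~\ref{lem:basic}(c), a weighting of the local cuts of $G_2$ odd on $z$ restricts to such a weighting for $G_1$, with the same total weight and no larger loads. So both costs of $z$ are no larger in $G_2$ than in $G_1$, and $z$ is $k_2$-admissible in $G_2$.
\end{proof}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A non-expansive injection embeds each component of the threshold graph in a component of the target. So $\nl_\delta$ is a functor by Lemma~\ref{lem:monotone}.

(1) By Lemma~\ref{lem:cost}(b) and $\sum\eta_j\leq1$, the empty route and every single edge are admissible. So $\ml_\delta$ refines $\nl_\delta$, which refines $\slc_\delta$ by definition.

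For the other claims we may work in one component $G$, with $n$ vertices and stage $k$.

(2) Put $\ell(j)=2(j+1)/\eta_j$, so that $\ell(j)\geq h^j_j\geq N_j^2$. Let $z$ be an admissible route from $x$ to $y$, and consider a neck of width $j$ and length $t$ between them. Its cuts are $t$ disjoint local cuts that are odd on $z$. If $j\leq k$, then $t\leq h^k_j\leq\ell(j)$ because $z$ is short. If $j>k$, then $t\leq|z|<N_j^2\leq\ell(j)$.

(3) Fix $x$, let $Y$ be the set of vertices linked to $x$, and choose admissible routes $z_y$ from $x$ to each $y\in Y$, with $z_x=\varnothing$. Suppose $z$ is an admissible route between $u,v\in Y$. By \eqref{eq:girth}, $z$ and $z_u+z_v$ induce the same form on $L^k$, and so have the same costs. Hence $u,v$ are linked if and only if $z_u+z_v$ is admissible.

On $Y$, the link relation is therefore the intersection of two relations of the kind in Theorem~\ref{thm:count}. Each cluster containing $x$ is the intersection of a maximal linked set of the first with one of the second. So at most $(\Phi_kn)^2$ clusters contain $x$, and there are at most $\Phi_k^2n^3$ in all. For $k\geq2$ we have $\Phi_k^2\leq\log_2N_k\leq\log_2n$, and $\Phi_1$ is an absolute constant.

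(4) We have $k=O(\log^*n)$, since $N_k\geq2^{N_{k-1}}$. Use the standard iterated exponential bound for the Ramsey numbers $\mu_j$, and take the least permitted values in (i) and (iii). The parameters are then given by explicit recursions, whose evaluation can be stopped once a value exceeds $(k+1)n^2$. Indeed, only $m^k_k$ and later parameters can be that large. It suffices to know that $N_{k+1}>n$, and no nontrivial coset is $k$-crowded when $m^k_k>|E|$.

There are $n^{O(k)}$ edge sets of size at most $k$. Sorting them into cosets and testing for crowded cosets by linear programming, we compute $L_0\subset L_1\subset\dots\subset L^k$ in at most $|E|$ rounds. For each $\kappa_a$ we keep a maximal disjoint family as in the proof of Lemma~\ref{lem:basic}(b). It has more than $3h^k_j$ members, each of size at most $j$.

To decide whether $x,y$ are linked, we find the only linear form on $L^k$ that a short route between them could induce. It is prescribed on $L_0$ by $x$ and $y$. Its two extensions from $L_{a-1}$ to $L_a$ differ on every member of $\kappa_a$, and we must take the one that vanishes on most of the stored family (breaking ties arbitrarily). Solve for an edge set $z$ inducing the resulting form. Its parities on the cuts $\partial\{w\}$ show that it is a route from $x$ to $y$. The two points are linked exactly when $z$ is admissible, and by Lemma~\ref{lem:cost}(a) this is decided by two linear programs of size $n^{O(k)}$. Finally, the maximal cliques of a graph can be listed in polynomial time per clique \cite{tias}, and (3) bounds their number.
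\end{proof}

\section{Hierarchical Clustering}
Recall from \cite{cghs} that a {\em sieve} on $X$ is a family of flag covers indexed by $\delta\geq0$ which coarsens as $\delta$ grows, is locally constant from the right, and eventually equals $\{X\}$. A sieve is recorded by the function $u(x,y)$, the least scale at which $x$ and $y$ are linked. We say it has {\em distortion} at most $D$ if $u\leq d_X\leq Du$.

By Proposition~\ref{prop:overlap}, a sieve with $u\leq d_X$ whose clusters at each scale overlap in fewer than $q$ points has distortion at least $(n-1)/q$ on $n$ equally spaced points of a line. In particular, dendrograms cannot improve on the distortion $n-1$ of single-linkage. Neck-linkage passes this linear barrier.

\begin{theorem}\label{thm:sieve}
The assignment $\delta\mapsto\nl_\delta(X)$ is a functor from $\Meti$ to sieves. On spaces with $n$ points it has $O(n^5\log n)$ distinct clusters and distortion $o(n)$, uniformly in the space. It is stable: if two metrics on the same set differ by at most $\varepsilon$ on every pair, then so do their functions $u$.
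\begin{proof}
The cover $\nl_\delta(X)$ depends only on $G_\delta(X)$, and by Lemma~\ref{lem:monotone} it coarsens when edges are added. The graph $G_\delta(X)$ is locally constant from the right, changes at most $\binom n2$ times, and is eventually complete. Together with Theorem~\ref{thm:main}, this gives a functor to sieves, the bound on the number of clusters, and $u\leq d_X$. If $d'\leq d+\varepsilon$, then $G_\delta(X,d)$ is a subgraph of $G_{\delta+\varepsilon}(X,d')$, which gives stability.

Fix $\gamma>0$. Suppose $x,y$ are linked at scale $\delta$ and are $\rho\geq\gamma n$ steps apart in $G_\delta(X)$. Let $n_i$ be the number of points exactly $i$ steps from $x$. Since $\sum_{i<\rho}(n_i+n_{i+1})\leq2n$, at least $\rho/2$ indices $i<\rho$ satisfy $n_i+n_{i+1}\leq4/\gamma$. For each of them, the ball of radius $i$ around $x$ has a cut of at most $n_in_{i+1}\leq4/\gamma^2$ edges. These balls form a neck, so
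\[
\gamma n/2\leq\ell\big(\lceil4/\gamma^2\rceil\big).
\]
For all larger $n$, linked points are therefore fewer than $\gamma n$ steps apart, and $d_X\leq\gamma n\,u$.
\end{proof}
\end{theorem}

Several questions remain. Our function $\ell$ comes from iterating Ramsey's theorem, and we do not know how slowly it can grow for a functor with polynomially many clusters. We have not shown that $\nl_\delta$ can be computed in polynomial time. Lastly, Definition~\ref{def:neck} measures width in edges, and it would be interesting to know whether Theorem~\ref{thm:main} also holds for necks made of disjoint vertex separators of bounded size.

\end{document}
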